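# Two Blank Corners: Row-Major Rigidity Beyond Pair Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A pair kernel that depends only on row-major offset and respects the symmetries of an $n\times n$ board takes at most three values. Hong et al. (2026) proved this collapse, applied it to one attention head, and left deeper models open. We determine how far it extends, by classifying the functions of a partially filled board that are invariant under $D_4$ and under shifts of the filled cells along the sequence. For $n\ge4$, $n\ne5$, two blank corners force such a function to forget the arrangement of the board. Only the multiset of symbols survives, together with checkerboard colors and at most two permutation signs when $n$ is odd. This gives an error lower bound at every depth and every number of denoising steps, for relative-position models that skip blank cells and are exactly equivariant on all inputs. Examples show that the hypotheses are needed. One blank corner is not enough, the $5\times5$ board carries an exceptional action of $\mathrm{PGL}_2(11)$, and a model that attends to blanks can be both equivariant and correct.

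## 1. Introduction

A serialized board is subject to two kinds of symmetry. Its logic is unchanged by rotations and reflections of the square. A model with relative positions, meanwhile, does not notice when all of its tokens move along the sequence together. Either symmetry alone leaves a rich family of predictors. We study what remains when both hold.

Hong et al. (2026) answered this question for pairs of cells in their work on *logical equivariance* (LE) in diffusion language models. Their Row-major Toeplitz–$D_4$ Rigidity Theorem says that an invariant function of the offset between two cells detects only whether the offset is zero and, for odd $n$, its parity. They stress that this concerns a single component, and they name multi-layer Transformers as the next problem. The pair theorem cannot be applied layer by layer, because an equivariant network may have non-equivariant layers. An end-to-end statement must handle interactions among arbitrarily many cells.

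We turn the question into a sliding puzzle. A move either applies a symmetry of the square or shifts all filled cells by one sequence position, provided that none leaves the board. The doubly invariant functions are exactly the invariants of this puzzle. With four filled corners no shift is possible, and with a single blank cell only $O(n)$ states can be reached. With two blank corners, we show that almost nothing is conserved, even when every other cell is filled.

Our contributions are the following. The first two hold for all $n\ge4$ other than $5$.

- We prove that two blank corners generate the full symmetric group for even $n$, and at least the alternating group on each color for odd $n$. This classifies the doubly invariant kernels of every order, up to two signs. The first invariant absent from the pair theorem appears at order four.
- We deduce an end-to-end error bound for every shift-equivariant predictor with exact LE on all inputs. The bound holds on each state with two blank corners, whatever the depth, width, precision, or number of steps.
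- We construct examples showing that neither the second corner, nor the restriction on $n$, nor shift equivariance can simply be dropped.

## 2. Related Work

**Row-Major Positional Obstructions.** The closest result is Theorem A.5 of Hong et al. (2026), which is the order-two case of our problem. We take from it the idea of closing offsets under $D_4$, and the checkerboard invariant. Kazemian et al. (2026, Theorem C.6) show that a bias depending only on sequence displacement cannot isolate a cellular-automaton neighborhood at every query. Both results concern pairwise scores.

**Equivariance and Expressivity of Attention.** Ông & Bökman (2026) characterize the multi-head attention layers that are equivariant to a group acting on token features. Our group acts on positions, and we assume nothing about individual layers. Luo et al. (2022) use constant inputs to show that relative-position Transformers are not universal. Our obstruction applies to inputs with arbitrary contents.

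**Sliding Puzzles and Exchangeability.** Wilson (1974) showed that sliding puzzles on 2-connected graphs other than cycles generate alternating or symmetric groups, with one exception that gives $\mathrm{PGL}_2(5)$. Our main theorem has the same shape and uses the classical strategy of combining primitivity with an element of small support. His theorem does not apply here, since our moves displace almost every token at once. Our consequence for stationary laws is in the spirit of Ryll-Nardzewski (1957), where a weak distributional symmetry forces exchangeability.

## 3. Shift Equivariance and Logical Equivariance

### 3.1. States and Moves

Let $\Lambda=\{0,\dots,n-1\}^2$ and $N=n^2$. We identify the cell $(r,c)$ with its row-major position $nr+c$. Its *color* is the parity of $r+c$.

A *state* $x$ assigns a symbol to every cell, and one distinguished symbol is called *blank*. A permutation $\gamma$ of the cells acts by $(\gamma x)_{\gamma u}=x_u$. Let $s(p)=p+1 \bmod N$. The *moves* are

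$$x\leftrightarrow gx\quad(g\in D_4),\qquad x\leftrightarrow sx\quad(\text{if cell }N-1\text{ is blank in }x).\tag{1}$$

We write $x\sim x'$ when a sequence of moves joins the two states. A function is *doubly invariant* if it is constant on each class of $\sim$.

### 3.2. Shift-Equivariant Predictors

In the anchored-completion task of Hong et al. (2026), each cell holds one of $n$ digits, a target marker, or a blank. A predictor $K(\cdot\mid x)$ is a law on digit assignments to the targets, possibly with an invalid output. It has *exact LE* if

$$K(\cdot\mid gx)=g_\#K(\cdot\mid x)\qquad\text{for all states }x\text{ and all }g\in D_4.\tag{2}$$

We call it *shift-equivariant* if $K(\cdot\mid sx)=s_\#K(\cdot\mid x)$ whenever the last cell of $x$ is blank.

Shift equivariance holds by construction for a *blank-skipping* Transformer. Such a model receives only the non-blank cells, and uses their row-major positions only through offsets, as in RoPE (Su et al., 2023). Shifting the input then shifts every hidden state. The property passes to any iterative sampler whose decisions depend on the logits and the relative positions of the targets. Attending only to revealed tokens, as in XLNet (Yang et al., 2019), is one way to skip blanks.

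### 3.3. Frozen, Belted, and Mobile States

The *belt* is the set of $2n+2$ cells

$$\mathcal B=\{(r,c): r+c\in\{0,\ n-2,\ n-1,\ 2n-3\}\}.\tag{3}$$

It contains every corner except $N-1$. We distinguish three kinds of state.

- A state is *frozen* if no corner is blank.
- It is *belted* if, in some $D_4$ view, cell $N-1$ is blank and no belt cell is blank.
- Otherwise it is *mobile*.

Every state with two blank corners is mobile. If cells are blank independently with probability $t$, the state is mobile with probability $1-(1-t)^4-4t(1-t)^{2n+2}$. This is about $94\%$ for $n=9$ and $t=1/2$.

For even $n$, the *census* of a state is its multiset of non-blank symbols. For odd $n$, it is the unordered pair formed by the multisets of non-blank symbols on the two colors.

## 4. Rigidity Beyond Pairs

Call $n$ *admissible* if $n\ge4$ and $n\ne5$. All proofs are in Appendix A.

### 4.1. The Two-Corner Theorem

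Let $\Lambda^\circ=\Lambda\setminus\{0,N-1\}$ be the board with two opposite corners removed, and let $E$ and $O$ be its even and odd cells. A state is *open* if cells $0$ and $N-1$ are blank. Let $G_n$ be the group of permutations $\gamma$ of $\Lambda^\circ$ such that $\gamma x\sim x$ for every open state $x$ over every alphabet.

**Theorem 4.1** (Two-corner theorem)**.** *For even $n\ge4$, $G_n=\mathrm{Sym}(\Lambda^\circ)$. For odd $n\ge7$,*

$$\mathrm{Alt}(E)\times\mathrm{Alt}(O)\ \le\ G_n\ \le\ \mathrm{Sym}(E)\times\mathrm{Sym}(O).$$

**Theorem 4.2** (Classification of states)**.** *Let $n$ be admissible.*

1. *The class of a frozen state is its $D_4$ orbit.*
2. *The class of a belted state consists of at most $16(n+1)$ belted states, given explicitly in Eq. (11).*
3. *Equivalent states have the same census. Conversely, two mobile states with the same census are equivalent if $n$ is even, or if they use fewer than $(N-3)/2$ distinct symbols, counting the blank. In all cases, the mobile states with a given census form at most four classes.*

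**Practical meaning.** On a $9\times9$ board with fewer than 39 symbols, a doubly invariant function sees each mobile state as two bags of tokens. It cannot tell whether two tokens share a row, column, or box. On frozen states, shift invariance imposes no restriction.

### 4.2. Higher-Order Relative Kernels

A *relative kernel of order $k$* is a function $W:\Lambda^k\to\mathbb R$ that depends only on the row-major offsets $u_i-u_1$. Write $S(k,j)$ for the number of partitions of a $k$-set into $j$ parts, and $(a)_b=a(a-1)\cdots(a-b+1)$.

**Corollary 4.3** (Order-$k$ Toeplitz–$D_4$ rigidity)**.** *Let $n$ be admissible and $1\le k\le2n+1$. The space of $D_4$-invariant relative kernels of order $k$ has dimension*

$$\sum_{j=1}^k S(k,j)\,c_j+\frac18\sum_{j=4}^k S(k,j)\,(j)_4\,(N-4)_{j-4},\qquad c_j=\begin{cases}1,&n\text{ even},\\2^{j-1},&n\text{ odd}.\end{cases}\tag{4}$$

For $k=2$ this gives the dimensions $2$ and $3$ of Hong et al. (2026). For $n=9$ and $k=2,3,4$ it gives $3$, $11$, and $50$. The first sum counts patterns of equalities and relative colors, which pair kernels already detect. The second counts kernels supported on tuples that contain all four corners.

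### 4.3. An Error Bound at Every Depth

For an assignment $y$ to the targets of $x$, let $(x,y)$ be the state in which each target carries a marked copy of its digit. Let $\mu(x,y)$ be the number of distinct assignments obtained from $y$ by permuting the targets, within colors when $n$ is odd.

**Corollary 4.4** (End-to-end collapse)**.** *Let $n$ be admissible, and let $K$ be shift-equivariant with exact LE. On mobile states, $K(y\mid x)$ depends only on the census of $(x,y)$. In particular, if a mobile state $x$ has the unique correct answer $y^\star$, then in every view the error probability is at least*

$$1-\frac1{\mu(x,y^\star)}.\tag{5}$$

**Practical meaning.** Take a $9\times9$ Sudoku state with two blank corners, and suppose that the targets of each color require at least five different digits. A blank-skipping model with exact LE succeeds with probability at most $1/(5!)^2=1/14400$. No amount of scale, supervision, or denoising changes this bound while both hypotheses hold.

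### 4.4. Stationary Laws

The collapse also constrains data distributions.

**Corollary 4.5** (Exchangeability off two corners)**.** *Let $n$ be admissible, and let $X$ be a random board over a finite alphabet $\mathcal V$. Suppose that its law is $D_4$-invariant and that $(X_0,\dots,X_{N-2})$ and $(X_1,\dots,X_{N-1})$ have the same law. If $n$ is even, the entries on $\Lambda^\circ$ are exchangeable. If $n$ is odd and $|\mathcal V|<(N-3)/2$, their law is invariant under all color-preserving permutations.*

## 5. Limiting Examples

### 5.1. One Corner Is Not Enough

**Proposition 5.1.** *For every admissible $n$, there is a law on $\{\pm1\}^\Lambda$ that satisfies the hypotheses of Corollary 4.5, but whose restriction to the board minus any one corner is not invariant under all color-preserving permutations.*

The example biases the product of the entries along each of the four images of the belt.

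### 5.2. Two Exceptional Boards

**Proposition 5.2.** *For $n=3$ and $n=5$, the action of $G_n$ on $O$ does not contain $\mathrm{Alt}(O)$. For $n=5$, the group acts through $\mathrm{PGL}_2(11)$ under the following labeling of the odd cells by the projective line over $\mathbb F_{11}$:*

$$\begin{array}{ccccc}\cdot&3&\cdot&1&\cdot\\7&\cdot&2&\cdot&9\\\cdot&5&\cdot&4&\cdot\\10&\cdot&8&\cdot&\infty\\\cdot&6&\cdot&0&\cdot\end{array}\tag{6}$$

### 5.3. Attending to Blanks Removes the Obstruction

A state is *forced* if its digits admit a Sudoku completion and all completions agree on the targets.

**Proposition 5.3.** *Consider one softmax head with a row-major relative bias, followed by a pointwise MLP, with unrestricted width and precision.*

1. *There is such a model that skips blanks, has exact LE, and solves every forced frozen state.*
2. *There is such a model that attends to blanks, has exact LE, and solves every forced state.*

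Corollary 4.4 therefore extends neither to frozen states nor to all row-major Transformers. Blank tokens carry no digits, but they reveal where the board begins and ends.

## 6. Limitations & Discussion

Our results assume exact symmetry on every input. The moves connecting two legal Sudoku states may pass through illegal ones, so Corollary 4.4 says nothing about models that are equivariant only on legal puzzles. We prove no approximate version.

The error bound also requires shift equivariance on a serialization with no row separators. Attending to blanks, or to a prompt at a fixed position, can break that property. Our bound therefore does not explain the orbit gaps measured by Hong et al. (2026).

Finally, for odd $n$ and at least $(N-3)/2$ distinct symbols, we bound the number of mobile classes per census by four without determining it.

## 7. Conclusion

Row-major rigidity extends from pair kernels to arbitrary functions that ignore sequence shifts, and its boundary is set by the corners and the belt. On admissible boards, a blank-skipping model with exact LE treats every mobile state as at most two bags of tokens. Reasoning about the arrangement of such states requires giving up one of the two symmetries, for example by showing the model the ends of the board.

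## A. Proofs

Permutations compose from right to left, and $n\ge3$ throughout. We use three elements of $D_4$:

$$T(r,c)=(c,r),\qquad R(r,c)=(n-1-r,\,n-1-c),\qquad F(r,c)=(n-1-r,\,c).$$

### A.1. Facts about permutation groups

A *block* of a transitive group is a set that equals every image of itself that it meets. The group is *primitive* if its only nonempty blocks are the singletons and the whole domain. We use two published results. A finite primitive group contains the alternating group if it contains either of the following elements.

- **Fact 1** (Jones, 2014, Corollary 1.3). A single nontrivial cycle with at least three fixed points.
- **Fact 2** (Jordan and Manning; see Wielandt, 1964, Theorem 13.10). An element of prime order at least $5$ with at most four nontrivial cycles and more than five fixed points.

**Lemma A.1** (Two crossing cycles)**.** *Suppose that a transitive group contains two cycles whose supports $S,S'$ have size at least three and meet in $\{a,b\}$. Suppose also that some element $h$ has $ha=b$ and $h^2a\ne a$. Then every non-singleton block containing $a$ contains $S\cup S'$.*

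*Proof.* Let $\Delta$ be such a block. The element $h$ shows that $\Delta\ne\{a,b\}$, so by symmetry we may assume that $\Delta$ has a point outside $S$. The first cycle fixes that point and so preserves $\Delta$. Hence $S\subseteq\Delta$. Now $\Delta$ has a point outside $S'$, and the same argument gives $S'\subseteq\Delta$. □

### A.2. One blank corner

Put $\sigma=Rs$. Both $\sigma$ and $T$ fix cell $N-1$. Identify the other cells with $\mathbb Z_{N-1}$. Since $n^2\equiv1$, we have

$$\sigma(p)=-1-p,\qquad T(p)=np,\qquad \tau(p):=(\sigma T)^2(p)=p+(n-1).$$

Let $\Gamma=\langle\sigma,T\rangle$. If cell $N-1$ is blank in $x$, then $\gamma x\sim x$ for every $\gamma\in\Gamma$. Since $s=R\sigma$ and $s^{-1}=\sigma R$, these operations and $D_4$ generate all moves.

The translation $\tau$ has order $n+1$, and $\sigma T$ is not a translation. Thus $\Gamma$ is dihedral of order $4(n+1)$. The orbit of $0$ is the set of $p\in\mathbb Z_{N-1}$ congruent to $0$ or $-1$ modulo $n-1$. As $p\equiv r+c \pmod{n-1}$, this orbit is the belt. It has $2(n+1)$ cells, so the stabilizer of $0$ in $\Gamma$ is $\{1,T\}$.

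In coordinates,

$$\tau(r,c)=\begin{cases}(r+1,\,c-1),& r\le n-2,\ c\ge1,\\(r,\,n-1),& r\le n-2,\ c=0,\\(0,\,c),& r=n-1,\ c\le n-2.\end{cases}\tag{7}$$

### A.3. Two blank corners

Define $\psi=\tau^{-1}F\tau$. By Eq. (7), it exchanges $0$ and $N-1$, and acts on $\Lambda^\circ$ by

$$\psi(r,c)=\begin{cases}(n-3-r,\,c),& r\le n-3,\ c\ge1,\\(n-1-r,\,0),&1\le r\le n-2,\ c=0,\\(n-1,\,c-1),& r=n-2,\ c\ge1,\\(n-2,\,c+1),& r=n-1,\ c\le n-2.\end{cases}\tag{8}$$

**Lemma A.2** (Generators)**.** $G_n=\langle T,R,\psi\rangle$. *For odd $n$, this group preserves colors.*

*Proof.* Let $H=\langle T,R,\psi\rangle$. Clearly $T,R\in G_n$. If $x$ is open, then both $\tau x$ and $F\tau x$ are blank at $n-1$ and $N-1$. Hence $\psi x\sim x$, and $H\le G_n$.

Conversely, let $x$ be open with distinct non-blank symbols on $\Lambda^\circ$, and let $Y=\{\gamma hx:\gamma\in\Gamma,\ h\in H\}$. We claim that if $y\in Y$, $g\in D_4$, and $gy$ is blank at $N-1$, then $gy\in Y$.

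If $g$ fixes $N-1$, then $g\in\{1,T\}\subseteq\Gamma$. Otherwise the second blank of $y$ is the corner $g^{-1}(N-1)$. Replacing $(g,y)$ by $(gT,Ty)$ if necessary, we may assume that this corner is $0$ or $n-1$. Replacing $g$ by $Tg$ if necessary, we may assume that $g=R$ or $g=F$, respectively. The stabilizer of $0$ in $\Gamma$ lies in $H$, so in these two cases $y=hx$ or $y=\tau hx$ for some $h\in H$. Then $gy=Rhx$ or $gy=\tau\psi hx$, which proves the claim.

It follows that $D_4Y$ is closed under moves, and that its open states lie in $Hx$. Hence $G_n\le H$. The statement about colors is immediate from Eq. (8). □

### A.4. A quarter-turn with boundary cycles

From now on $n\ge4$. Put $\omega=\psi T$, so that $G_n=\langle T,R,\omega\rangle$. Define

$$I=\{1,\dots,n-4\}^2,\quad P=(n-2,n-1),\quad Q=(n-1,n-2),\quad \Sigma=\Lambda^\circ\setminus(I\cup\{P,Q\}).$$

Then $|\Sigma|=8n-20$. By Eq. (8), $\omega$ fixes $P$ and $Q$, and acts on $I$ as the quarter-turn $(r,c)\mapsto(n-3-c,r)$. On $\Sigma$, for $3\le c\le n-2$ and $2\le r\le n-2$, it acts by

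$$\begin{aligned}
\text{(a)}\quad&(0,c)\to(n-1-c,0)\to(n-3,n-1-c)\to(c-2,n-3)\to(0,c-2),\\
\text{(b)}\quad&(0,2)\to(n-3,0)\to(n-3,n-3)\to(0,n-3),\\
\text{(c)}\quad&(0,1)\to(n-2,0)\to(n-3,n-2),\\
\text{(d)}\quad&(r,n-2)\to(n-1,r-1)\to(n-2-r,n-1)\to(n-2,n-1-r)\to(r-2,n-2),\\
\text{(e)}\quad&(1,n-2)\to(n-1,0)\to(n-3,n-1)\to(n-2,n-2).
\end{aligned}\tag{9}$$

**Lemma A.3** (Cycle structure)**.** *For even $n$, $\Sigma$ is a single cycle of $\omega$, and $G_n$ is transitive on $\Lambda^\circ$. For $n=2m+1$, $\Sigma$ splits into three cycles:*

- *the set $\Sigma_O=\Sigma\cap O$, of length $8m-6$;*
- *the set $C$ of even cells other than $(0,0)$ on the boundary of $\{0,\dots,n-3\}^2$, of length $4m-5$;*
- *the set $C'$ of remaining even cells, of length $4m-1$.*

*In this case $G_n$ is transitive on $E$ and on $O$.*

*Proof.* We concatenate the paths in Eq. (9). For even $n$, put $t=(n-4)/2$ and start at $(0,n-2)$. We follow (a) $t$ times, then (b), (a) $t$ times, (c), (d) $t$ times, (e), and (d) $t+1$ times. The first return takes $16t+12=8n-20$ steps.

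For $n=2m+1$, the orbit of $(0,n-2)$ follows (a) $m-1$ times, then (c), then (d) $m-1$ times. The orbit of $(0,n-3)$ follows (a) $m-2$ times and then (b). The orbit of $(n-2,n-2)$ follows (d) $m-1$ times and then (e). These orbits have the stated lengths, which sum to $|\Sigma|$.

On $I$, the element $R\omega^2$ is the translation by $(2,2)$, so iterating it carries every cell out of $I$. Also $RP=(1,0)$ and $RQ=(0,1)$ lie in $\Sigma$. For odd $n$, $R$ sends $(0,2)\in C$ to $(n-1,n-3)\in C'$. This proves transitivity. □

### A.5. Proof of Theorem 4.1 for even $n$

**Step 1: A jump between corners.** Suppose that $x$ is blank at $n-1$ and $N-1$. Then $\tau^{-1}x$ is open. On an open state, $RT$ acts as multiplication by $-n$ on $\mathbb Z_{N-1}$. This multiplication commutes with $\tau$, because $-n(n-1)\equiv n-1$. Hence $\tau RT\tau^{-1}x$ is equivalent to $x$, and is obtained from it by multiplying positions in $\mathbb Z_{N-1}$ by $-n$.

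Applying $RT$ once more restores every cell of $\Lambda^\circ$. The net effect is to exchange the contents of $0$ and $N-1$. Now conjugate by $F$, which preserves the pair $\{n-1,N-1\}$. Under the same hypothesis on $x$, we can exchange the contents of $N-n$ and $n-1$ and leave everything else fixed.

**Step 2: A cycle on the antidiagonal.** Write $z_j=j(n-1)\in\mathbb Z_{N-1}$ for $j\in\mathbb Z_{n+1}$. Step 1 exchanges $z_1$ and $z_{-1}$, and $\tau z_j=z_{j+1}$. Conjugating by powers of $\tau$, we can exchange $z_j$ and $z_{j-2}$ whenever $z_j$ and $N-1$ are blank.

Start from an open state. Since $n+1$ is odd, $n+1$ such exchanges carry the blank from $z_0$ through every $z_j$ and back. The result is the $n$-cycle

$$\kappa=(z_2\ z_4\ \cdots\ z_{2n})\in G_n,$$

whose support is the antidiagonal $S=\{(r,c):r+c=n-1\}$.

**Step 3: Primitivity.** By Eq. (8), $\psi$ exchanges $a=(n-1,0)$ and $b=(n-2,1)$, and sends the other cells of $S$ to cells with even coordinate sum. As $n-1$ is odd, the supports of $\kappa$ and $\psi\kappa\psi$ meet in exactly $\{a,b\}$. Paths (e) and (d) give $\omega^5a=b$. Moreover $\omega^{10}a\ne a$, since $8n-20\ge12$.

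By Lemma A.1, a non-singleton block containing $a$ contains $S\cup\psi S$. It therefore meets its images under $T$, $R$, and $\psi$. It is then invariant under $G_n$, and equals $\Lambda^\circ$.

Thus $G_n$ is primitive. The cycle $\kappa$ has $N-2-n\ge10$ fixed points and is an odd permutation. Fact 1 gives $G_n=\mathrm{Sym}(\Lambda^\circ)$. □

### A.6. Proof of Theorem 4.1 for odd $n$

Let $n=2m+1$ with $m\ge3$. The upper inclusion is in Lemma A.2.

**Step 1: The even cells.** The length $4m-5$ of $C$ is coprime to $4$, $4m-1$, and $8m-6$. Hence some power $\kappa$ of $\omega$ is a single cycle on $C$ that fixes all other cells. We have

$$C\cap RC=\{(2,n-3),\ (n-3,2)\}.$$

A power of $\kappa$ sends one of these cells to the other, and it cannot exchange them because $|C|$ is odd. By Lemma A.1, a non-singleton block of $E$ containing $(2,n-3)$ contains $C\cup RC$. It meets its images under $T$, $R$, and $\omega$, so it equals $E$.

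By Fact 1, the action on $E$ contains $\mathrm{Alt}(E)$. The conjugates of $\kappa$ fix $O$ pointwise and generate a nontrivial normal subgroup of that action. Therefore $\mathrm{Alt}(E)\times1\le G_n$.

**Step 2: Two elements on the odd cells.** In Steps 2–4, all permutations are restricted to $O$, which has $2m(m+1)$ cells. Write $I_O=I\cap O$, and put

$$\xi=\omega^4,\qquad \pi=\omega^{8m-6}.$$

By Lemma A.3, $\xi$ has two cycles of length $4m-3$ on $\Sigma_O$ and fixes all other cells. Since $8m-6\equiv2\pmod4$, $\pi$ is the half-turn $(r,c)\mapsto(n-3-r,n-3-c)$ on $I_O$ and fixes all other cells. Its conjugate $\pi'=R\pi R$ is the half-turn $(r,c)\mapsto(n+1-r,n+1-c)$ on the odd cells of $RI=\{3,\dots,n-2\}^2$.

**Step 3: Primitivity.** First, a block containing $\Sigma_O$ equals $O$. Indeed, $T$ and $\omega$ preserve $\Sigma_O$, and $R$ sends $(0,3)\in\Sigma_O$ to $(n-1,n-4)\in\Sigma_O$.

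Let $\Delta$ be a non-singleton block containing $P$. Since $\omega$ fixes $P$, it preserves $\Delta$. There are three cases.

- Suppose that $\Delta$ meets $\Sigma_O$. Then it contains $\Sigma_O$, so $\Delta=O$.
- Suppose that $Q\in\Delta$. The block $R\Delta$ contains $(1,0)$ and $(0,1)=\omega^{4m-5}(1,0)$, so it is invariant under $\omega^{4m-5}$. Since $4m-5$ is coprime to $8m-6$, it contains $\Sigma_O$. Again $\Delta=O$.
- Suppose that $\Delta\subseteq\{P\}\cup I_O$. If $n=7$, then $I_O$ is one $\omega$-orbit of size four. This gives $|\Delta|=5$, which does not divide $24$. If $n\ge9$, some quarter-turn of a cell of $\Delta\cap I_O$ has both coordinates at least $(n-3)/2\ge3$. That cell lies in $\Delta\cap RI$ and is fixed by $R\xi R$. Hence $\Delta$ contains $R\xi R(P)=R(3,0)=(n-4,n-1)\in\Sigma_O$, a contradiction.

Thus $G_n$ is primitive on $O$.

**Step 4: An element of small support.** Suppose that $m=3$. The support of $\pi'$ is $\{(3,4),(4,3),(4,5),(5,4)\}$. By Eq. (9), its image under $\omega^3$ is $\{(4,3),(5,0),(5,2),(4,1)\}$. The two sets share exactly one cell, so the commutator of $\pi'$ and $\omega^3\pi'\omega^{-3}$ is a 3-cycle. Fact 1 applies.

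If $m=4$ or $5$, then $\xi$ has two cycles of prime length $13$ or $17$, and $14$ or $26$ fixed points. Fact 2 applies.

Now let $m\ge6$ and $w=\pi'\pi$. Every cell moved by $w$ lies on a diagonal $c-r=\pm j$ with $j$ odd and $1\le j\le n-6$. Fix such a $j$ and put $\ell=n-2-j$. Write $i^\pm$ for the cell on the diagonal $\pm j$ with $\min(r,c)=i$. Then

$$\pi(i^\pm)=(\ell-1-i)^\mp\quad(1\le i\le\ell-2),\qquad \pi'(i^\pm)=(\ell+3-i)^\mp\quad(3\le i\le\ell),$$

and each map fixes the other cells of these diagonals. Hence $w(i^\pm)=(i+4)^\pm$ for $1\le i\le\ell-4$, while

$$(\ell-3)^\pm\mapsto2^\mp,\qquad(\ell-2)^\pm\mapsto1^\mp,\qquad(\ell-1)^\pm\mapsto4^\mp,\qquad\ell^\pm\mapsto3^\mp.\tag{10}$$

Eq. (10) joins the residue classes modulo $4$ in pairs. The pairs are $\{1,2\},\{3,4\}$ if $\ell\equiv0\pmod4$, and $\{1,4\},\{2,3\}$ if $\ell\equiv2\pmod4$. Each pair contains $\ell/2$ indices, and the sign changes twice in a full circuit. So $w$ has four cycles of length $\ell/2$ on these two diagonals.

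As $j$ varies, $w$ has exactly four cycles of each length $2,\dots,m-1$. Let $q$ be the largest prime at most $m-1$. Then $q\ge5$, and $2q>m-1$ by Bertrand's postulate. Some power of $w$ therefore consists of four $q$-cycles. It has $2m(m+1)-4q>5$ fixed points, so Fact 2 applies.

**Step 5: Combining the colors.** In every case the action on $O$ contains $\mathrm{Alt}(O)$. Each element of $\mathrm{Alt}(O)$ is a product of commutators, so it has a lift in $G_n$ that is even on $E$. By Step 1, we can cancel the action of this lift on $E$. Hence $1\times\mathrm{Alt}(O)\le G_n$. □

### A.7. Proof of Theorem 4.2

No view of a frozen state admits a shift in either direction. This proves part 1.

Let $x$ be belted, and choose the view in which $N-1$ is blank. Since $\Gamma$ preserves the belt, $N-1$ is the only blank corner of each $\gamma x$. Thus $g\gamma x$ is blank at $N-1$ only if $g\in\{1,T\}\subseteq\Gamma$. By Appendix A.2, the class of $x$ is

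$$\{g\gamma x: g\in D_4,\ \gamma\in\Gamma\}.\tag{11}$$

Its states are belted, and there are at most $4|\Gamma|=16(n+1)$ of them. This proves part 2.

Moves preserve the multiset of symbols. For odd $n$, $D_4$ preserves colors, and a shift changes the color of every non-blank symbol. Hence the census is invariant.

A mobile state has a view that is blank at $N-1$ and at some belt cell. An element of $\Gamma$ carries that cell to $0$. It therefore suffices to compare open states $x,x'$ with the same census. For even $n$, Theorem 4.1 gives $x\sim x'$.

For odd $n$, we have $|E|=(N-3)/2$ and $|O|=|E|+1$. Suppose first that the two censuses match after exchanging the colors. Then $x$ has at most $|E|$ non-blank odd cells, so it has an odd blank. Move this blank to $N-2$ using $\mathrm{Alt}(O)$, and apply $s$. The result is open and has its two multisets exchanged.

We may therefore assume that $x'=\gamma x$ with $\gamma\in\mathrm{Sym}(E)\times\mathrm{Sym}(O)$. The subgroup $\mathrm{Alt}(E)\times\mathrm{Alt}(O)$ has index four, which gives at most four classes. If $x$ has fewer than $|E|$ distinct symbols, then each of $E$ and $O$ contains two cells with the same symbol. Composing with the corresponding transpositions as needed makes $\gamma$ even on both colors, so $x\sim x'$. □

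### A.8. Proofs of the corollaries

*Proof of Corollary 4.3.* Encode $(u_1,\dots,u_k)$ as the state whose symbol at $u$ is $\{i:u_i=u\}$, with the empty set as the blank. Two tuples have the same offsets exactly when they are joined by shifts. The dimension is therefore the number of classes of these states.

Fix a partition of the indices into $j$ parts. Since $j<2n+2$, no state is belted. For odd $n\ge7$ we also have $j+1\le2n+2<(N-3)/2$. There are $c_j$ censuses, each is attained by an open state, and each gives one mobile class.

Frozen states exist only for $j\ge4$, and then there are $(j)_4(N-4)_{j-4}$ of them. Their corners carry distinct symbols, so $D_4$ acts freely on them. Summing over partitions gives Eq. (4). □

*Proof of Corollary 4.4.* The hypotheses say that $(x,y)\mapsto K(y\mid x)$ is doubly invariant. These states use at most $2n+1$ symbols, which is fewer than $(N-3)/2$ for odd $n\ge7$. The state $(x,y)$ has the same blanks as $x$, so Theorem 4.2 gives the first claim.

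The $\mu(x,y^\star)$ rearrangements of $y^\star$ all give the same census. They are thus equally likely, and their probabilities sum to at most one. Eq. (2) transfers the bound to every view. □

*Proof of Corollary 4.5.* Add a blank symbol to $\mathcal V$. The probability that $X$ agrees with a state $x$ on its non-blank cells is a doubly invariant function of $x$. Applied to states whose only blanks are $0$ and $N-1$, this shows that the law on $\Lambda^\circ$ is $G_n$-invariant. Theorem 4.1 settles even $n$. For odd $n$, the bound on $|\mathcal V|$ gives a repeated symbol on each color, which removes the parity restriction as in Appendix A.7. □

### A.9. Proofs for the examples

*Proof of Proposition 5.1.* Regard a subset of $\Lambda$ as a state with one non-blank symbol. Since $\Gamma$ preserves $\mathcal B$, Eq. (11) shows that its class consists of its four $D_4$ images $\mathcal B_1,\dots,\mathcal B_4$. Each image omits exactly one corner. Define

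$$\Pr[X=z]=2^{-N}\Big(1+\frac14\sum_{i=1}^4\prod_{u\in\mathcal B_i}z_u\Big),\qquad z\in\{\pm1\}^\Lambda.$$

For nonempty $A$, the moment $\mathbb E\prod_{u\in A}X_u$ equals $1/4$ if $A$ is one of the $\mathcal B_i$, and is zero otherwise. These moments are doubly invariant and determine all marginal laws, so both symmetry hypotheses hold.

By symmetry, we may assume that the deleted corner is $N-1$. The belt contains both colors, and $N-1>2n+2$. We can therefore exchange a belt cell with a non-belt cell of the same color other than $N-1$. The resulting set omits $N-1$ and differs from $\mathcal B$, so its moment is $0$ instead of $1/4$. □

*Proof of Proposition 5.2.* We use Lemma A.2. For $n=3$, the generators $T,R,\psi$ preserve the partition of $O$ into $\{(0,1),(1,0)\}$ and $\{(1,2),(2,1)\}$. The group $\mathrm{Alt}(O)$ does not.

For $n=5$, Eq. (9) shows that $\omega$ fixes the labels $0$ and $\infty$ in Eq. (6), and acts on the others as $(1\ 7\ 5\ 2\ 3\ 10\ 4\ 6\ 9\ 8)$. Reading $T$ and $R$ from the array gives

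$$\omega(z)=7z,\qquad T(z)=-\frac1z,\qquad R(z)=7+\frac6{z-7}.$$

All three maps lie in $\mathrm{PGL}_2(11)$, whose order $1320$ is smaller than $12!/2$. □

*Proof of Proposition 5.3.* We adapt the injective-pooling argument of Zaheer et al. (2017). Choose positive, algebraically independent numbers $a_d$ for $|d|<N$. Use the relative bias $\log a_d$, no content scores, and one-hot values. The head output at a target $u$ is proportional to the vector with entries

$$L_\alpha=\sum_{v:\,x_v=\alpha}a_{v-u},$$

where $\alpha$ ranges over the attended symbols.

Suppose that $(x,u)$ and $(x',u')$ give the same output, and that at least two attended symbols occur. The same attended symbols then occur in both states. For any two of them, $L_\alpha L'_\beta=L'_\alpha L_\beta$, and this is a polynomial identity in the $a_d$. The linear forms $L_\alpha$ and $L_\beta$ use disjoint variables, so $L_\alpha$ divides $L'_\alpha$. Their coefficients are $0$ or $1$, so $L_\alpha=L'_\alpha$. The output thus determines the offsets of all attended symbols.

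If blanks are skipped, this determines $(x,u)$ up to a shift, and frozen states admit no shift. If blanks are attended, the offsets fill $\{-u,\dots,N-1-u\}$, which determines $u$ and $x$.

A forced state with a target contains both a digit and the target marker. Hence each pair $(x,u)$ that we must solve has a head output shared by no other pair. There are finitely many outputs, so a ReLU MLP can interpolate them. Let it select the correct digit on these pairs, and the digit $1$ on all others. Being frozen, being forced, and the forced digits are all preserved by $D_4$, so the resulting decoder has exact LE. □
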